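# Pebbling Complexity of Maximum-Dependency Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the context needed to simulate a maximum-dependency computation graph, in which each of $N$ nodes depends on all earlier nodes. We assume that intermediate results are stored individually, as in the pebble game. We prove that at least $N/4$ results must be held at once, however the nodes are decomposed into proxy trees and however much is recomputed. This improves both the logarithmic estimate of Viriyasuthee (2026) and the $\Omega(N/\log N)$ bound that follows from classical pebbling. When the node operations are associative, so that proxy trees can be regrouped during the run, the constant is exact. In that case $(1/4+\varepsilon)N$ slots allow a simulation in $O_\varepsilon(N^2)$ steps, and the least possible context is
$$\frac N4+\left(\frac{\pi^2}{4}+o(1)\right)\frac{N}{\log_2^2N}.$$
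For fixed proxy trees, we give one family that needs $N$ slots and another for which $N/3+o(N)$ suffice.

## 1 Introduction

An agent built on a language model (LM) works through a context window of limited size. When a task produces more intermediate results than the window can hold, some must be moved elsewhere or discarded and derived again. Recent work analyzes these options for recursive agents (Yang et al., 2026) and for harnesses with persistent memory (Zhao et al., 2026).

Viriyasuthee (2026) compares agentic systems on a single benchmark, the Maximum-Dependency Computation Graph (MCG). Its bounded version, the BMCG, replaces each node of high in-degree by a tree of proxy nodes. That paper argues that an LM storing results individually cannot simulate every BMCG in constant context, because one proxy tree already calls for logarithmically many stored results.

Storing results individually is the pebble game (Paterson and Hewitt, 1970). Graphs with $M$ nodes and bounded in-degree can be pebbled with $O(M/\log M)$ pebbles (Hopcroft et al., 1977), and some need that many (Paul et al., 1977). The hard graphs on $N$ nodes embed in the MCG, which gives $\Omega(N/\log N)$, the best earlier bound we know. The general upper bound gives nothing below $N$, since a BMCG has $\Theta(N^2)$ nodes. Pebbling with partial results has also been studied for I/O cost (Sobczyk, 2024).

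We ask how much context the benchmark really requires. Consider three consecutive groups of nodes, $A$, $B$ and $B'$. An agent holding the values of $B$ can fold them into one running total for each node of $B'$, erase them, and only then recompute $A$. The group $B$ occupies no space during that recomputation. A larger $B$ saves more, but is itself more expensive to prepare.

Balancing the two effects leads to the recurrence behind the ratio $4$ in online bidding (Chrobak et al., 2008). Corrections of order $1/\log^2$ are known for the related problem of searching within a bounded distance (López-Ortiz and Schuierer, 2001). Our main contribution is a proof that this recurrence limits every schedule, including those that use no such groups.

| Proxy trees | Lower bound | Upper bound |
|---|---|---|
| Fixed, arbitrary, constant in-degree | $N/4$ | $N+O(\log N)$ |
| Fixed, left-to-right chains | $N$ | $N+O(1)$ |
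| Fixed, best choice | $N/4$ | $N/3+o(N)$ |
| Regrouped freely (associative operations) | $\frac N4+\frac{(\pi^2-o(1))N}{4\log^2N}$ | $\frac N4+\frac{(\pi^2+o(1))N}{4\log^2N}$ |

*Table 1: The number of individually stored results needed to simulate an MCG with $N$ nodes. Throughout, $\log$ has base two.*

The storage assumption matters. Algorithms that superimpose results in shared registers can beat pebbling bounds (Cook and Mertz, 2024; Williams, 2025), and our lower bounds do not apply to them.

## 2 Language Models and Proxy Trees

### 2.1 Definitions and Schedules

An ***MCG*** has nodes $1,\dots,N$, and the value $v_j$ of node $j$ depends on all of $v_1,\dots,v_{j-1}$. A ***proxy tree*** for $j$ has these dependencies as leaves and $v_j$ as root. A ***BMCG*** fixes one proxy tree of in-degree at most $C$ for each node. We allow any shape and any order of the leaves. The ***results*** of node $j$ are $v_j$ and the outputs of its proxy nodes.

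The window consists of ***slots***, each holding one result. A ***schedule*** starts at time $0$ with an empty window and must produce $v_N$. Each step either (1) computes a result whose direct dependencies are in the window and puts it in a free slot, or (2) erases a result. The ***context*** of a schedule is the largest number of slots it occupies at once. As usual in pebbling, the description of the graph and the control of the schedule are not charged.

The operations are ***associative*** if, for $j\ge2$,
$$v_j=\varphi_j\big(f_{j,1}(v_1)\otimes\cdots\otimes f_{j,j-1}(v_{j-1})\big)$$
with $\otimes$ associative, as for sums, maxima and conjunctions. A schedule may then choose a new proxy tree whenever it recomputes a node. Formally, the results of $j$ are $v_j$ and the products over intervals of terms. A computing step forms one term, joins two adjacent products, or applies $\varphi_j$ to the full product. We call this an ***associative schedule***. In both settings $v_1$ can be computed at any time.

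A node is ***live*** if the window holds at least one of its results. Both kinds of schedule obey the following ***dependency rule***.

> Suppose that $j$ depends on $i$, that $j$ is not live at time $s$, and that $v_j$ is in the window at time $e>s$. Then $v_i$ is in the window at some time in $[s,e)$.

Indeed, every result of $j$ contributing to this copy of $v_j$ was computed after time $s$, and one of those steps read $v_i$.

### 2.2 Context Lower Bound

**Theorem 1.** *Every schedule for a BMCG with $N$ original nodes, and every associative schedule for an MCG with $N$ nodes, has context at least*
$$\frac{N}{4\cos^2\dfrac{\pi}{\lceil\log N\rceil+6}}>\frac N4 .$$

*Proof Sketch.* Call a node $h$ exposed if fewer than half of the nodes are live in every interval ending at $h$. By induction on $h$, between an exposure of $h$ and the next appearance of $v_h$ there is a moment when at most half of the nodes $1,\dots,h$ are exposed. The unexposed nodes can be covered by disjoint intervals that are at least half live, so a quarter of the nodes are live. Letting the threshold vary with the length of the interval gives the cosine term. Appendix A contains the full proof. ∎

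The proof uses only the dependency rule. It therefore also applies when terms may be reordered, or when many results are computed in parallel. The next section shows that the bound can be approached.

## 3 Associative Computation Graphs

**Theorem 2.** *Consider an MCG with $N$ nodes and associative operations.*

1. *For every $\varepsilon>0$ and all sufficiently large $N$, some associative schedule has context at most $(1/4+\varepsilon)N$ and takes $O_\varepsilon(N^2)$ steps.*
2. *With no restriction on time, some associative schedule has context at most*
$$\frac N4+\frac{\pi^2N}{4\log^2N}+O\!\left(\frac{N\log\log N}{\log^3N}\right).$$

*Proof Sketch.* Cut the nodes, from the top down, into blocks of widths $k_1,k_2,\dots$, and let $x_i=k_1+\dots+k_i$. Block $i$ absorbs the values of block $i+1$, which are then erased, and obtains all lower values recursively. The recursion holds about $k_i$ slots and removes $x_{i+1}$ nodes. For every $\lambda<4$ there are bounded widths with $\lambda k_i\le x_{i+1}$ for all $i$. Appendix B contains the full proof. ∎

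**Corollary 3.** *The least context of an associative schedule for an MCG with $N$ nodes is $N/4+(\pi^2/4+o(1))\,N/\log^2N$.*

Associative schedules thus have a sharp threshold. With $N/4$ slots, no amount of time suffices. With $(1/4+\varepsilon)N$ slots, the time is optimal up to a factor depending on $\varepsilon$, since all $N(N-1)/2$ terms must be formed.

These schedules regroup a node's terms from one recomputation to the next. We now consider what is possible without that freedom.

## 4 Fixed Proxy Trees

A ***left-to-right chain*** is the binary proxy tree that combines $v_1$ with $v_2$, combines the outcome with $v_3$, and so on.

**Theorem 4.** *For BMCGs with $N$ original nodes and arbitrary operations:*

1. *Every BMCG has a schedule with context $N+O(C\log N)$.*
2. *With left-to-right chains, the least context is at least $N$ and at most $N+2$.*
3. *There are binary proxy trees, with leaves in their natural order and height at most $\lceil\log N\rceil+2$, that admit context $N/3+O(\sqrt{N\log N})$.*

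Appendix C gives the proof. By Theorem 1, for constant $C$ the choice of proxy trees changes the context by a factor of at most $4+o(1)$. Parts 2 and 3 show that a factor of $3-o(1)$ occurs.

## 5 Sparse Computation Graphs

A linear lower bound does not require all the edges of the MCG. The definitions of Section 2 apply to any computation graph on $1,\dots,N$ whose edges are directed upward.

**Theorem 5.** *There are computation graphs with $N$ nodes and $O(N\log N)$ edges on which every schedule, with fixed or regrouped proxy trees, has context at least $N/128$.*

The proof, in Appendix D, applies our induction to the expanding graphs of Erdős et al. (1975). The number of edges is optimal up to a constant. A graph with $o(N\log N)$ edges has a binary version with $o(N\log N)$ nodes, which needs only $o(N)$ slots by the bound of Hopcroft et al. (1977). The binary versions of our graphs also recover the lower bound of Paul et al. (1977), without superconcentrators.

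## 6 Conclusion

For individually stored results, we have shown that (1) every BMCG needs more than $N/4$ slots; (2) for associative operations our bound is exact in its first two asymptotic terms; and (3) some graphs with $O(N\log N)$ edges already need linear context. We have not determined the best constant for fixed proxy trees, which lies between $1/4$ and $1/3$.

## 7 Declaration of LM Usage

This paper, including its proofs, was written by a language model. The proofs have not been checked by a proof assistant.

## Appendix A: Analysis of the Context Lower Bound

Fix a schedule with context $p$, and let $L_t$ be the set of live nodes at time $t$, so that $|L_t|\le p$. Fix a function $Y$ on the real interval $[1,p]$ with $Y(k)\ge k$. The choice $Y(k)=2k$ is enough for the bound $N/4$.

**Definition 6.** The ***depth*** of a node $i\le h$ below $h$ is $h-i+1$. A set $S$ is ***thin at $h$*** if $|S|\le p$ and, for every $k$, the $k$-th largest element of $S\cap[1,h]$, if it exists, has depth greater than $Y(k)$.

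Node $h$ is ***exposed*** at time $t$ if $L_t$ is thin at $h$. We write $E_t$ for the set of exposed nodes.

Time $t$ is ***$h$-saturated*** if $[1,h]$ can be partitioned into intervals $(a,b]$ such that $E_t\cap(a,b]$ is thin at $b$ for each of them.

A subset of a set that is thin at $h$ is thin at $h$. An exposed node is not live, because $Y(1)\ge1$. At time $0$ every node is exposed. Exposure is a one-sided version of the density condition used by Erdős et al. (1975).

**Lemma 7.** *If $h$ is exposed at time $s$ and $v_h$ is in the window at time $e>s$, then some time in $(s,e]$ is $h$-saturated.*

*Proof.* We use strong induction on $h$. Replace $s$ by the last time in $[s,e]$ at which $h$ is exposed. We still have $s<e$, since $h$ is live at time $e$. Put $Z=L_s$, which is thin at $h$.

List the nodes of $[1,h]\setminus Z$ as $u_1<\dots<u_r=h$. Let $e_a$ be the first time after $s$ at which $v_{u_a}$ is in the window. None of these nodes is live at time $s$. Applying the dependency rule downward from $u_r$ shows that all these times exist and that
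$$s<e_1<e_2<\dots<e_r\le e.$$

Suppose first that no $u_a$ is exposed at any time in $(s,e_a]$. Then at $t=s+1$ we have $E_t\cap[1,h]\subseteq Z$. The single interval $(0,h]$ shows that $t$ is $h$-saturated.

Otherwise, take the largest $a$ such that $u_a$ is exposed at some time $s'\in(s,e_a]$. The choice of $s$ gives $u_a<h$. Also $s'<e_a$, since $u_a$ is live at time $e_a$. By induction, some $t\in(s',e_a]$ is $u_a$-saturated.

For every $b>a$ we have $t\in(s,e_b]$, so $u_b$ is not exposed at time $t$, by the maximality of $a$. Hence $E_t\cap(u_a,h]\subseteq Z$, and this set is thin at $h$. Adding $(u_a,h]$ to the partition of $[1,u_a]$ shows that $t$ is $h$-saturated. ∎

**Lemma 8.** *Let $\lambda>0$, and write $k^+=\lambda k-Y(k)$. Suppose that $Y(k)/k$ is nondecreasing, that $k^+\ge1$ for all $k\in[1,p]$, and that $Y(k^+)=\lambda k$ whenever $k^+\le p$. Then $N\le\lambda p$.*

*Proof.* By Lemma 7 there is an $N$-saturated time $t$. Fix a partition witnessing this, and scan the nodes from $N$ downward.

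- If the current node is exposed, mark it as *skipped* and move down by one.
- Otherwise, for some $k$, the $k$-th live node at or below it has depth at most $Y(k)$. Cut off the interval from that live node to the current node as a *cluster of weight $k$*, and continue below it.

A cluster of weight $k$ has at most $Y(k)$ nodes, and the weights sum to at most $p$. Assign each cluster to the interval of the partition containing its lowest node.

Consider an interval $(a,b]$ with $q$ skipped nodes and assigned clusters of weights $k_1,\dots,k_d$. We claim that
$$q\le\sum_i k_i^+. \tag{1}$$
This is clear if $q=0$. Otherwise let $z$ be the lowest skipped node in $(a,b]$. The skipped nodes of this interval form a set that is thin at $b$, so $q\le p$ and $b-z+1>Y(q)$. Any cluster meeting $[z,b]$ has its lowest node in $(z,b]$, so it is assigned to this interval. Therefore
$$Y(q)-q<\sum_iY(k_i). \tag{2}$$

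If (1) failed, every $k_i^+$ would lie in $[1,q]$. Since $Y(k)/k-1$ is nonnegative and nondecreasing, we would get
$$Y(q)-q\ \ge\ \sum_i\big(Y(k_i^+)-k_i^+\big)=\sum_i\big(\lambda k_i-k_i^+\big)=\sum_iY(k_i),$$
contradicting (2). This proves (1).

Every node is skipped or lies in a cluster. Summing over all clusters gives
$$N\le\sum\big(Y(k)+k^+\big)=\lambda\sum k\le\lambda p. \qquad∎$$

Taking $Y(k)=2k$ and $\lambda=4$ already gives $p\ge N/4$. The next lemma supplies a better function, and it will also supply the block widths in Appendix B.

**Lemma 9.** *For an integer $m\ge6$, let $\theta=\pi/m$, $\rho=2\cos\theta$ and $\lambda=\rho^2$. For real $z$, put*
$$X(z)=\rho^{z-1}\frac{\sin\theta z}{\sin\theta},\qquad W(z)=X(z)-X(z-1).$$
*Then:*

1. *$X(0)=0$, $X(1)=W(1)=1$, and $X(z+1)=\lambda W(z)$.*
2. *Both $W$ and $X/W$ are strictly increasing on $[1,m-3]$.*
3. *$W(m-3)=W(m-2)=\rho^{m-4}$, and $W(m-4)\ge2^{m-6}$.*

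*Proof.* Part 1 follows from $\sin\theta(z+1)=\rho\sin\theta z-\sin\theta(z-1)$.

For part 2, on $(0,m-2]$ we have
$$(\ln X)'=\ln\rho+\theta\cot\theta z\ \ge\ \ln\sqrt3-\theta\cot2\theta\ >\ \ln\sqrt3-\tfrac12\ >\ 0.$$
Hence $W(z)=X(z+1)/\lambda$ increases on $[1,m-3]$. Moreover,
$$\frac{X(z)}{W(z)}=\frac{\rho}{\cos\theta+\sin\theta\cot\theta z},$$
and the denominator is positive and decreasing on that interval.

For part 3, direct substitution gives $X(m-1)=X(m-2)=\rho^{m-2}$ and $X(m-3)=\rho^{m-4}(\lambda-1)$. Part 1 then gives the stated equalities. Since $\lambda\ge3$, it also gives
$$W(m-4)\ge2\rho^{m-6}\ge2^{m-5}\left(1-\frac{(m-6)\pi^2}{2m^2}\right)\ge2^{m-6}.$$
Here we used $\cos\theta\ge1-\theta^2/2$, Bernoulli's inequality, and $(m-6)/m^2\le1/24$. ∎

*Proof of Theorem 1.* Take $m=\lceil\log N\rceil+6$. We may assume that $p\le N$, so $p\le W(m-4)$.

Define $Y(W(z))=X(z)$ for $z\in[1,m-3]$, and restrict $Y$ to $[1,p]$. By Lemma 9, $Y(k)/k$ increases from $1$. Each $k\in[1,p]$ equals $W(z)$ for some $z\in[1,m-4]$, and then
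$$k^+=X(z+1)-X(z)=W(z+1)\ge1.$$
If $k^+\le p$, then $Y(k^+)=X(z+1)=\lambda k$. Lemma 8 now gives $N\le4p\cos^2(\pi/m)$. ∎

## Appendix B: Analysis of Associative Computation Graphs

**Lemma 10.** *Let $g,K,k_1,k_2,\dots$ be positive integers with $g\le k_i\le K$, and put $x_i=k_1+\dots+k_i$. Suppose that $k_i+g\le c\,x_{i+1}$ for all $i\ge1$. Then there is an associative schedule with context at most $cN+2K+2$. Its length is at most $N^2$ times a function of $N/g$.*

*Proof.* We define a procedure $\mathrm{Sweep}(n)$ that *announces* $v_1,\dots,v_n$ in this order. At each announcement the value is in the window, and the procedure pauses so that its caller can read it.

With $x_0=0$, let
$$B_i=(n-x_i,\;n-x_{i-1}]\cap[1,n].$$
The procedure handles the nonempty blocks from the lowest up to $B_1$. When it starts $B_i$, it holds exactly the values of $B_{i+1}$. It then does the following, omitting empty products.

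1. For each $j\in B_i$, compute the product of the terms of $j$ over $B_{i+1}$. Erase the values of $B_{i+1}$.
2. If $n>x_{i+1}$, split $B_i$ into $\lceil k_i/g\rceil$ groups of at most $g$ nodes. For each group, run $\mathrm{Sweep}(n-x_{i+1})$. At each announcement, extend a running prefix product for every node of the group. When that run ends, join each prefix product to the product from step 1.
3. In increasing order of $j\in B_i$, extend the product of $j$ by the terms from lower nodes of $B_i$. Replace the full product by $v_j$, and announce $v_j$.

After $B_1$, the procedure erases what it holds. Every join combines adjacent intervals in their natural order, so commutativity is not needed.

Each update uses at most two temporary slots, which are freed immediately and can be shared by all levels of the recursion. Let $S(n)$ be the context excluding these two slots. Steps 1 and 3 hold at most $2K$ results, and step 2 holds at most $k_i+g+S(n-x_{i+1})$. By induction, $S(n)\le cn+2K$.

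One run performs $O(N^2)$ steps on its own results and makes at most $2N/g$ recursive calls. Each call lowers $n$ by at least $2g$. The total number of runs is therefore bounded in terms of $N/g$. ∎

*Proof of Theorem 2.* Choose integers $m\ge6$ and $D\ge g\ge1$. In the notation of Lemma 9, let $w_i=W(\min(i,m-3))$, so that $1\le w_i\le2^m$.

Since $W(m-2)=W(m-3)$, for $i\le m-3$ we have
$$w_1+\dots+w_{i+1}=X(i+1)=\lambda w_i.$$
For larger $i$, the left side grows while $w_i$ stays constant. Hence $w_1+\dots+w_{i+1}\ge\lambda w_i$ for all $i$.

Put $k_i=\lceil Dw_i\rceil$. Then $x_{i+1}\ge\lambda(k_i-1)$ and $x_{i+1}\ge2D$, so
$$k_i+g\le\left(\frac1\lambda+\frac gD\right)x_{i+1}.$$
Lemma 10, with $K=2^mD$, gives context at most
$$\frac{N}{4\cos^2(\pi/m)}+\frac{gN}{D}+2^{m+1}D+2. \tag{3}$$

For part 1, assume $\varepsilon\le1$. Fix $m$ so that the first term of (3) is at most $(1+\varepsilon)N/4$. Take $D=\lfloor\varepsilon N/2^{m+3}\rfloor$ and $g=\lfloor\varepsilon D/4\rfloor$. For large $N$, each remaining term is at most $\varepsilon N/4$, and $N/g=O_\varepsilon(1)$.

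For part 2, take $g=1$, $D=\lceil\log^3N\rceil$ and $m=\lfloor\log N-6\log\log N\rfloor$. The last three terms of (3) are $O(N/\log^3N)$. The claim follows from $\cos^{-2}(\pi/m)=1+\pi^2/m^2+O(m^{-4})$. ∎

Applying the same expansion to Theorem 1 proves Corollary 3.

## Appendix C: Analysis of Fixed Proxy Trees

*Proof of Theorem 4, part 1.* Keep every value. Evaluate each proxy tree depth-first, taking the subtree with the most leaves first, in the manner of Sethi and Ullman (1970). A descent into any other subtree holds at most $C-1$ further results and at least halves the number of leaves. Thus $O(C\log N)$ extra slots suffice. ∎

*Proof of part 2.* Keeping all values and two proxies gives the upper bound.

For the lower bound, we prove the following by induction on $h$. If $h$ is not live at time $s$ and $v_h$ is in the window at time $e>s$, then all of $1,\dots,h$ are live at some time in $(s,e]$. This is clear for $h=1$.

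For $h>1$, trace the copy of $v_h$ back along its chain. Let $t_i$ be the time just after the step of this trace that reads $v_i$. Then $s<t_1\le\dots\le t_{h-1}\le e$. Node $h$ is live throughout $[t_1,e]$, and $v_i$ is in the window at time $t_i$.

If every $i<h$ is live throughout $[t_1,t_i]$, then time $t_1$ works. Otherwise take the largest $i$ for which this fails. By induction, all of $1,\dots,i$ are live at some $t\in(t_1,t_i]$. Every $j$ with $i<j<h$ is live throughout $[t_1,t_j]$, which contains $t$. Node $h$ is live at time $t$ as well. ∎

*Proof of part 3.* Let $D=\lceil\sqrt{N\log N}\rceil$. Divide the nodes, starting from node $1$, into segments of length $3D$. Each segment has a lower part of $2D$ nodes and an upper part of $D$ nodes. Pad the last segment with extra nodes, whose steps we delete at the end.

Split the dependencies of node $j$ into at most four intervals:

- all segments before the preceding segment;
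- the preceding segment;
- the lower part of its own segment, if $j$ is in the upper part;
- the remaining dependencies.

Place a balanced binary tree on each nonempty interval, and join these trees in order using at most two more levels. This defines the proxy trees. Depth-first evaluation of any of them uses at most $H=O(\log N)$ slots.

We adapt $\mathrm{Sweep}(n)$, for $n$ a multiple of $3D$, to the widths $D,2D,3D,3D,\dots$. Here $x_{i+1}=3Di\ge3k_i$, so every recursive argument is again a multiple of $3D$. For each $j\in B_i$, the block $B_{i+1}$, if nonempty, is exactly the set of leaves of one subtree of the proxy tree of $j$.

In step 1, compute the root of that subtree for each $j\in B_i$, and erase the values of $B_{i+1}$. In place of steps 2 and 3, finish the nodes of $B_i$ one at a time, in increasing order, by depth-first evaluation. A leaf belonging to $B_i$ is already in the window. To obtain a leaf $v_a$ with $a\le n-x_{i+1}$, run $\mathrm{Sweep}(n-x_{i+1})$ until $v_a$ appears, and erase everything else that this run holds.

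Outside recursive calls, the procedure holds at most $6D+H$ results. During a call it holds at most $k_i+H$, which is at most $(1/3+H/(3D))\,x_{i+1}$. By induction, its context is at most
$$\left(\frac13+\frac{H}{3D}\right)n+6D+H.$$
For $n\le N+3D$, this is at most $N/3+O(\sqrt{N\log N})$. ∎

## Appendix D: Analysis of Sparse Computation Graphs

The next two lemmas follow the arguments of Erdős et al. (1975), also used by Alwen et al. (2018). We include proofs with the constants we need.

**Lemma 11.** *For $N\ge2$ there is a graph $G$ on $1,\dots,N$ with $O(N\log N)$ upward edges and the following property. For any two adjacent intervals of the same length $r$, any set of at least $r/8$ nodes of the lower interval sends an edge to any set of at least $r/8$ nodes of the upper interval.*

*Proof.* Include every edge of length at most $2\log N$. This settles $r\le\log N$. Include each other edge $(i,j)$ independently with probability $\min(1,512/(j-i))$.

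A given pair of intervals fails with probability at most $4^re^{-4r}\le8^{-r}$. The sum over at most $N$ positions and all $r>\log N$ is below $1/2$. The expected number of edges is $O(N\log N)$, so Markov's inequality completes the proof. ∎

Fix a node $h$ and a set $Z$. An interval in $[1,h]$ is ***crowded*** if more than an eighth of its nodes lie in $Z$. A node of $[1,h]$ is ***good*** if it lies in no crowded interval. In particular, good nodes are outside $Z$.

**Lemma 12.** *Any two good nodes $u<w$ are joined by a path in $G-Z$. If $Z$ is thin at $h$ for $Y(k)=64k$, then more than half of $(h-y,h]$ is good for every $1\le y\le h$.*

*Proof.* We claim that, for $[u,u+r)\subseteq[1,h]$, at most $(r-1)/8$ nodes of $[u,u+r)\setminus Z$ are unreachable from $u$ in $G-Z$. Since $u$ is good, this implies that at least $3r/4$ nodes of the interval are reachable.

The claim is clear for $r=1$. For $r\ge2$, put $r'=\lfloor r/2\rfloor$ and apply induction to the first $\lceil r/2\rceil$ nodes. Among the last $r'$ of those nodes, at least $r'/2$ are reachable. By Lemma 11, fewer than $r'/8$ of the next $r'$ nodes lack an edge from a reachable node. This proves the claim.

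Thus at least three quarters of $[u,w]$ is reachable from $u$. By symmetry, at least three quarters of it reaches $w$. A common node gives the path.

Now suppose that $Z$ is thin at $h$, so that $|Z\cap(h-y,h]|<y/64$ for all $y\ge1$. A crowded interval of length $\ell$ meeting $(h-y,h]$ satisfies $\ell/8<(y+\ell)/64$. Hence $\ell<y$, and the interval lies in $(h-2y,h]$. A minimal family of these intervals with the same union covers each node at most twice. The union therefore has fewer than $8\cdot2\cdot2y/64=y/2$ nodes. ∎

*Proof of Theorem 5.* Consider a schedule for $G$ with context $p$, and define exposure using $Y(k)=64k$. We claim that if $h$ is exposed at time $s$ and $v_h$ is in the window at time $e>s$, then at some time in $(s,e]$ at most half of $[1,h]$ is exposed.

We use induction on $h$. As in Lemma 7, move $s$ to the last exposure of $h$ in $[s,e]$, and put $Z=L_s$. List the good nodes as $u_1<\dots<u_r$. Lemma 12 with $y=1$ gives $u_r=h$.

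Let $e_a$ be the first time after $s$ at which $v_{u_a}$ is in the window. Applying the dependency rule along the paths of Lemma 12 gives $s<e_1<\dots<e_r\le e$.

If no $u_a$ is exposed in $(s,e_a]$, then no good node is exposed at time $s+1$, and Lemma 12 proves the claim. Otherwise take the largest such $a$, for which $u_a<h$. By induction, at some $t\in(s,e_a]$ at most half of $[1,u_a]$ is exposed. By maximality, no good node of $(u_a,h]$ is exposed at time $t$. Lemma 12 shows that at most half of this interval is exposed, which proves the claim.

Taking $h=N$ gives a time with at least $N/2$ unexposed nodes. The scan in Lemma 8 covers these nodes by clusters of total length at most $64p$. Hence $p\ge N/128$. ∎
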